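# A Short Proof of Best-of-Both-Worlds Regret for Contextual Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Schneider, Aleksić and Kuhn (2026) state a best-of-both-worlds guarantee for contextual combinatorial semi-bandits: entropy-regularized Follow-the-Regularized-Leader (FTRL) has $\widetilde{\mathcal O}(\sqrt T)$ adversarial regret and polylogarithmic regret in the corrupted stochastic regime. We give a short, self-contained analysis of their algorithm. Its main step bounds the variance of Matrix Geometric Resampling by a telescoping sum of squared norms.

The analysis recovers their adversarial rate on every instance for large $T$. It recovers their stochastic rate when a round of exploration costs $\mathcal O(\sqrt m)$, where $m$ is the maximal action size. Their proof relies on this cost bound, but their assumptions do not imply it, and we show that the stated dependence on $m$ is false for their algorithm in general. With one correction to the loss estimate, forced exploration can be dropped. The same proof then gives both stated rates, in stronger form, with no restriction.

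## 1 Introduction

A recommender sees a user's features, displays at most $m$ of $K$ items, and observes the response to each displayed item. This is a *contextual combinatorial semi-bandit*. The responses may follow a fixed linear model, a corrupted one, or one that changes in every round. A *best-of-both-worlds* (BOBW) algorithm handles all three cases without knowing which one holds. Li et al. (2026, Theorem 2.1) state the first such guarantee for this problem. We ask how little is needed to prove it.

**Challenges.** Two features of the existing proof stand in the way of a short argument.

- **Variance of the Loss Estimates.** The proof uses ten lemmas and imports its hardest step, a second-moment bound for sums of products of random matrices. That bound goes back to Neu and Olkhovskaya (2020), who call their proof of it "rather tedious."
- **Cost of Exploration.** Lemma A.4 of Li et al. charges $\sqrt m+1$ per round of exploration. Its proof bounds the loss of a whole action by one, whereas the model only bounds the loss of each arm. The true cost can be of order $m$.

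**Contributions.**

- **A Short Analysis of the Original Algorithm.** We use four elementary lemmas and no imported regret or variance bound (Section 2). The variance is controlled by reversing a matrix product and telescoping. The entropy is compared with the regret through a tangent-line inequality, which removes the lifting to action distributions, the Jensen step over time, and the case distinction of the original proof.
- **The Stated Rates at Full Strength.** The extra factors in our bounds are unavoidable for the original algorithm. A variant without forced exploration attains both stated rates with universal constants, and its analysis uses the same four lemmas (Section 3).

### 1.1 Related Work

The argument draws on three lines of research.

**(i) Contextual Combinatorial Bandits.** Neu and Olkhovskaya (2020) introduced Matrix Geometric Resampling, its bias formula, and the ghost-context argument used below. Zierahn et al. (2023) extended these tools to combinatorial actions. Li et al. (2026) is the closest work to ours, and the model and Algorithm 1 are theirs. Qin and Zhang (2026) treat general reward classes under realizability.

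**(ii) Best-of-Both-Worlds Analysis.** The entropy-adaptive learning rate and the splitting of the entropy between optimal and suboptimal arms come from Ito et al. (2022). Kato and Ito (2023) and Kuroki et al. (2024) combined them with resampling for $m=1$. The self-bounding technique is due to Wei and Luo (2018) and Zimmert and Seldin (2021). Our Lemmas 2.2 and 2.5 are standard in this literature (see also Lattimore and Szepesvári, 2020, Chapter 28), and we prove them for completeness.

**(iii) Least Squares and Exploration Bonuses.** The resampling products are iterates of noiseless least-mean-squares. We borrow the summation of cross terms and the norm decrement from the analysis of that method (Bach and Moulines, 2013; Défossez and Bach, 2015). The correction in Section 3 combines two known devices: a squared-loss term (Hazan and Kale, 2010; Steinhardt and Liang, 2014) and a variance bonus (Auer et al., 2002; Luo et al., 2021). Dai et al. (2023) and Liu et al. (2023) already use bonuses to avoid eigenvalue assumptions in the adversarial regime.

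**Table 1.** Leading regret terms for $m\le K/2$, $T\ge K$ and no corruption. Here $d$ is the context dimension, $\lambda\le 1/d$ is the least eigenvalue of the context second-moment matrix, and $G\le2m$ bounds the loss difference between two actions.

| Result | Adversarial | Stochastic |
|---|---|---|
| Stated by Li et al. | $m\ln T\sqrt{KT\ln(K/m)/\lambda}$ | $m^{3/2}K\ln^3T/(\lambda\Delta_{\min})$ |
| Theorem 2.1 (their algorithm) | $(G+\ln T)\sqrt{mKT\ln(K/m)/\lambda}$ | $GmK\ln^3T/(\lambda\Delta_{\min})$ |
| Theorem 3.2 (corrected algorithm) | $\sqrt{mKdT\ln(K/m)\ln T}$ | $mKd\ln^2T/\Delta_{\min}$ |

## 2 Best-of-Both-Worlds Guarantee for the Original Algorithm

Let $1\le m<K$ and $T\ge3$. Each action in $\mathcal A\subseteq\{0,1\}^K$ has at most $m$ ones. Fix exploration actions $E_1,\dots,E_K\in\mathcal A$ such that $E_k$ contains arm $k$. Li et al. take the unit vectors. Throughout, $\mathcal O(\cdot)$ hides only universal constants.

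**Interaction Protocol.** The environment fixes coefficients $\theta_{t,k}\in\mathbb R^d$ in advance. In round $t$, the learner sees an independent context $X_t\sim\mathcal D$ and plays $A_t\in\mathcal A$. For each arm $k$ with $A_{t,k}=1$, it suffers and observes a loss $\ell_{t,k}$, equal to $\langle X_t,\theta_{t,k}\rangle$ plus conditionally centered noise (possibly zero). The learner can also sample from $\mathcal D$.

**Assumption 1.** All contexts and coefficient vectors have Euclidean norm at most one, $|\ell_{t,k}|\le1$, and $\lambda=\lambda_{\min}(\mathbb E[X_1X_1^\top])>0$.

Write $\mu_t(x)=(\langle x,\theta_{t,k}\rangle)_{k\le K}$, and let $u^\star(x)$ minimize $\sum_t\langle\mu_t(x),\cdot\rangle$ over $\mathcal A$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\langle\mu_t(X_t),A_t-u^\star(X_t)\rangle .$$
Let $G\in[1,2m]$ be an upper bound on $\langle\mu_t(x),A-A'\rangle$ for all $t$, $x$ and $A,A'\in\mathcal A$.

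The *adversarial regime* imposes no further condition. In the *corrupted stochastic regime* there are coefficient vectors $\theta_1,\dots,\theta_K$ with
$$\sum_t\max_{A\in\mathcal A}\sum_kA_k\|\theta_{t,k}-\theta_k\|\le C,$$
and $C=0$ is the *stochastic regime*. In these two regimes, put $\mu(x)=(\langle x,\theta_k\rangle)_k$. For every $x$, the minimizer $u^\circ(x)$ of $\langle\mu(x),\cdot\rangle$ is assumed to beat each other action by at least $\Delta_{\min}\in(0,2m]$. Li et al. measure gaps from $u^\star$, which equals $u^\circ$ whenever their gap is positive.

Let $H(a)=-\sum_ka_k\ln a_k$.

> **Algorithm 1** (Li et al., 2026). For $t=1,\dots,T$:
>
> 1. For every context $x$, let $a_t(x)$ minimize $\sum_{s<t}\langle g_s(x),a\rangle-\beta_tH(a)$ over $a\in\operatorname{conv}(\mathcal A)$.
> 2. Let $\pi_t(\cdot|x)$ draw uniformly from $E_1,\dots,E_K$ with probability $\gamma_t$, and otherwise draw an action with mean $a_t(x)$. Play $A_t\sim\pi_t(\cdot|X_t)$.
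> 3. Draw $M_t$ fresh independent pairs $X(j)\sim\mathcal D$, $A(j)\sim\pi_t(\cdot|X(j))$. For each arm $k$, set $\Pi_0=I$ and
> $$Y_j=A(j)_kX(j)X(j)^\top,\qquad \Pi_n=\Pi_{n-1}(I-Y_n/2),\qquad P_{t,k}=\tfrac12\sum_{n=0}^{M_t}\Pi_n .$$
> 4. Set $z_{t,k}(x)=x^\top P_{t,k}X_t\,\ell_{t,k}A_{t,k}$ and $g_t=z_t$.

To specify the parameters, put $H_t=H(a_t(X_t))$ and
$$h=m\ln\frac Km,\qquad \bar h=h+m\le K,\qquad \kappa^2=K\ln T\Big(d+\frac{\ln T}\lambda\Big).$$
With $W_0=h$, $W_t=W_{t-1}+H_t$ and $\eta_t=1/\beta_t$, the choices of Li et al. read
$$\beta_t=\max\Big\{\frac{8K\ln T}\lambda,\ \sum_{s=0}^{t-1}\frac\kappa{\sqrt{W_s}}\Big\},\qquad \gamma_t=\frac{4K\eta_t\ln t}\lambda\le\frac12,\qquad M_t=\lceil\beta_t\rceil. \tag{1}$$
Taking a trace gives $d\lambda\le1$. Since also $h\ge\ln2$, we have $\beta_1=8K\ln T/\lambda\ge2$.

In this notation, their Theorem 2.1 states the adversarial and stochastic rates
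$$\kappa\sqrt{mhT}\qquad\text{and}\qquad \frac{m^{3/2}\kappa^2\ln((K-m)T)}{\Delta_{\min}}. \tag{2}$$
Their notation absorbs $C$ and an additive term $Kh\ln T/\lambda$. We keep such terms visible and write
$$Q=\frac{m\kappa^2\ln T}{\Delta_{\min}},\qquad B=\frac{K\bar h\ln T}\lambda .$$

**Theorem 2.1 (Best-of-both-worlds regret guarantee).** *Algorithm 1 satisfies the following.*

*(i) In the adversarial regime, $\mathcal R_T=\mathcal O\big((1+G/\ln T)\,\kappa\sqrt{\bar hT}\big)$.*

*(ii) In the stochastic and corrupted stochastic regimes, $\mathcal R_T=\mathcal O\big(G\,(Q+\sqrt{QC}+B)\big)$.*

Since $\bar h\le3mh$, part (i) gives the first rate in (2) on every instance once $\ln T\ge G$. If $m\le K/2$, then $\bar h\le3h$, and $G=\mathcal O(\sqrt m\ln T)$ suffices. The second rate in (2) is at least $\sqrt m\,Q$. Hence part (ii) gives it, up to terms of lower order in $T$, whenever $G=\mathcal O(\sqrt m)$. Section 3 shows that such conditions are needed for Algorithm 1, and then removes them by correcting the algorithm.

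### 2.1 Regret Analysis

Let $\mathbb E_t$ denote expectation given everything before round $t$, including earlier resampling draws. Let $X_0\sim\mathcal D$ be a ghost context, independent of the whole run. Set $\beta_0=0$.

The first lemma is deterministic and concerns a fixed context, which we suppress.

**Lemma 2.2 (FTRL inequality).** *For arbitrary $g_1,\dots,g_T\in\mathbb R^K$ and $u\in\mathcal A$, the points of Step 1 satisfy*
$$\sum_{t,k}a_{t,k}\,\beta_t(1-e^{-\eta_tg_{t,k}})-\sum_t\langle g_t,u\rangle\le\sum_t(\beta_t-\beta_{t-1})H(a_t).$$

The second lemma contains all the matrix analysis. Fix $t$ and $k$. Let $q_{t,k}(x)$ be the probability that $\pi_t(\cdot|x)$ selects arm $k$, and put
$$S=\mathbb E_t[A_{t,k}X_tX_t^\top],\qquad J=I-S/2,\qquad b_{t,k}(x)=\sum_{n=0}^{M_t}\|\Pi_n^\top x\|^2 .$$

**Lemma 2.3 (Bias and variance of resampling).** *For any policy $\pi_t$ and integer $M_t\ge0$ determined before round $t$, and any context $x$:*

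*(a) $\mathbb E_t\,z_{t,k}(x)=\mu_{t,k}(x)-x^\top J^{M_t+1}\theta_{t,k}$;*

*(b) $\mathbb E_t\,z_{t,k}(x)^2\le\mathbb E_t\,b_{t,k}(x)$;*

*(c) $\mathbb E_t[q_{t,k}(X_0)\,b_{t,k}(X_0)]\le4d/3$.*

The third lemma bounds the entropy by an affine function of the one-round regret. It allows actions of different sizes.

**Lemma 2.4 (Entropy bounds).** *Every $a\in\operatorname{conv}(\mathcal A)$ satisfies $H(a)\le\bar h$. In the stochastic and corrupted stochastic regimes, for every $x$,*
$$H(a)\le\frac KT+\frac{2m\ln T}{\Delta_{\min}}\langle\mu(x),a-u^\circ(x)\rangle .$$

The last lemma evaluates the sums that involve the learning rate.

**Lemma 2.5 (Learning-rate sums).** *Let $\beta_t=\max\{\beta^\circ,\sum_{s=0}^{t-1}\kappa/\sqrt{W_s}\}$ for $t\ge1$, with any $\beta^\circ\ge0$, $\kappa>0$ and $W_0\in(0,\bar h]$. Then*
$$\sum_t(\beta_t-\beta_{t-1})H_t\le\beta_1\bar h+3\kappa\sqrt{W_T},\qquad \sum_t\eta_t\le\frac2\kappa\min\Big\{\ln T\sqrt{W_T},\ \sqrt{\bar hT}\Big\}.$$

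The proof of Theorem 2.1 relates two numbers, the regret without exploration and a rescaled cumulative entropy:
$$\bar{\mathcal R}=\mathbb E\sum_t\langle\mu_t(X_0),a_t(X_0)-u^\star(X_0)\rangle,\qquad y=\kappa\sqrt{\mathbb EW_T}.$$
Lemmas 2.2, 2.3 and 2.5 bound $\bar{\mathcal R}$ linearly in $y$, and Lemma 2.4 bounds $y^2$ linearly in $\bar{\mathcal R}$. The cost of exploration is added last, so it is never squared. Appendix A.1 contains the complete proofs.

## 3 Removing Forced Exploration

The dependence on $G$ in Theorem 2.1 is a property of the algorithm.

**Proposition 3.1 (Cost of forced exploration).** *There is a universal $c>0$ with the following property. For every even $m\ge4$, with $K=3m$ and $d=\lambda=1$, there are two instances on which Algorithm 1, exploring with unit vectors, satisfies respectively:*

*(i) $\mathcal R_T\ge c\,m^2\sqrt T$ for all $T\ge K^2$;*

*(ii) $\mathcal R_T\ge c\,m^2K\ln^3T$ for all sufficiently large $T$, although the instance is stochastic with $\Delta_{\min}=1$.*

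On these instances the rates (2) have order $m^{3/2}\sqrt T\ln T$ and $m^{3/2}K\ln^3T$. The first is therefore exceeded by a factor of order $\sqrt m/\ln m$ at $T=K^2$. The second is exceeded by a factor of order $\sqrt m$ even as $T\to\infty$. Obtaining (2) with universal constants thus requires a change to the algorithm.

Forced exploration serves to make the bias small while $M_t$ stays short enough that $|z_{t,k}|\le\beta_t$. The quantity $b_{t,k}$ offers another route, since it controls both the bias and the variance and the learner can compute it.

> **Algorithm 2** (No forced exploration). Run Algorithm 1, replacing $g_t=z_t$ in Step 4 by
> $$g_{t,k}(x)=z_{t,k}(x)+\eta_t\big(z_{t,k}(x)^2-2b_{t,k}(x)\big).$$
> Use $\kappa_0^2=Kd\ln T$, $W_0=\bar h$, and
> $$\beta_t=\sum_{s=0}^{t-1}\frac{\kappa_0}{\sqrt{W_s}},\qquad \gamma_t=0,\qquad M_t=\lfloor\beta_t^2\rfloor-1 .$$

Here $\beta_t\ge1$ because $\bar h\le K$. Each $g_{t,k}$ is quadratic in $x$, so the cumulative estimates occupy $\mathcal O(Kd^2)$ numbers. The optimization problem in Step 1 keeps its form, and $\lambda$ is not used.

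**Theorem 3.2 (The stated rates at full strength).** *Let $Q_0=mKd\ln^2T/\Delta_{\min}$. Algorithm 2 satisfies the following.*

*(i) In the adversarial regime, $\mathcal R_T=\mathcal O\big(\sqrt{mKdT\ln(eK/m)\ln T}\big)$.*

*(ii) In the stochastic and corrupted stochastic regimes, $\mathcal R_T=\mathcal O(Q_0+\sqrt{Q_0C})=\mathcal O(Q_0+C)$.*

Since $\kappa_0\le\kappa$, $\bar h\le3mh$ and $Q_0\le Q$, this gives both rates in (2) on every instance, for all $m<K$ and $T\ge3$. The corruption enters additively, as in Li et al. The proofs for this section are in Appendix A.2.

## 4 Concluding Remarks and Limitations

Beyond standard FTRL estimates, the BOBW guarantee needs only a telescoping bound for resampling and a tangent-line bound for the entropy. These give the correct worst-case power of $m$ for the algorithm of Li et al., and they give the full stated rates for its corrected version.

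Two limitations remain. First, both algorithms need samples from $\mathcal D$. Algorithm 2 draws about $\beta_t^2\le t^2Kd\ln T$ of them in round $t$, whereas Algorithm 1 draws a number linear in its own $\beta_t$. Second, the stochastic bound of Theorem 3.2 grows as $\ln^2T$ rather than $\ln T$.

## A Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 2.2.** Let $F_t(v)=\sum_{s<t}\langle g_s,v\rangle-\beta_tH(v)$. Let $\Phi_t$ be the minimum of $F_t+\langle g_t,\cdot\rangle$ over $\operatorname{conv}(\mathcal A)$, with $\Phi_0=0$. By definition,
$$F_t(a_t)\ge\Phi_{t-1}-(\beta_t-\beta_{t-1})H(a_t).$$
All coordinates of $a_t$ are positive, because every arm lies in some action and $-p\ln p$ has infinite slope at zero. First-order optimality therefore gives, for $v\in\operatorname{conv}(\mathcal A)$,
$$F_t(v)\ge F_t(a_t)+\beta_t\sum_k\Big(v_k\ln\frac{v_k}{a_{t,k}}-v_k+a_{t,k}\Big).$$
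Add $\langle g_t,v\rangle$ to both sides. The right side is then minimized over $v\ge0$ at $v_k=a_{t,k}e^{-\eta_tg_{t,k}}$, so
$$\Phi_t\ge F_t(a_t)+\beta_t\sum_ka_{t,k}(1-e^{-\eta_tg_{t,k}}).$$
Combine the first and last displays, sum over $t$, and use $\Phi_T\le\sum_t\langle g_t,u\rangle$. ∎

**Proof of Lemma 2.3.** Drop the indices $t,k$ and write $\mathbb E$ for $\mathbb E_t$. The $Y_j$ are i.i.d. with mean $S$, satisfy $0\preceq Y_j\preceq I$, and are independent of the observation in round $t$. Since $S=2(I-J)$,
$$\tfrac12S\sum_{j=0}^nJ^j=I-J^{n+1}\preceq I. \tag{3}$$

(a) We have $\mathbb E\Pi_n=J^n$ and $\mathbb Ez(x)=x^\top\mathbb E[P]S\theta$. Now apply (3).

(b) Put $v_n=\Pi_n^\top x$, so that $\mathbb E[v_{n+j}\mid v_n]=J^jv_n$. Use $|\ell|\le1$, expand the square counting its nonnegative diagonal terms twice, and apply (3):
$$\mathbb Ez(x)^2\le\frac14\,\mathbb E\Big\|S^{1/2}\sum_{n=0}^Mv_n\Big\|^2\le\frac12\sum_{n=0}^M\sum_{j=0}^{M-n}\mathbb E[v_n^\top SJ^jv_n]\le\sum_{n=0}^M\mathbb E\|v_n\|^2=\mathbb Eb(x).$$

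(c) Transposing $\Pi_n$ reverses the order of its i.i.d. symmetric factors, so $\Pi_n^\top$ and $\Pi_n$ have the same law. As $\mathbb E[q(X_0)X_0X_0^\top]=S$,
$$\mathbb E[q(X_0)b(X_0)]=\sum_{n=0}^M\mathbb E\operatorname{tr}(\Pi_n^\top S\Pi_n)=\sum_{n=0}^M\mathbb E\operatorname{tr}(\Pi_nS\Pi_n^\top).$$
Introduce one more independent copy $Y_{M+1}$. From $(I-Y_{n+1}/2)^2\preceq I-\frac34Y_{n+1}$ we obtain
$$\tfrac34\,\mathbb E\operatorname{tr}(\Pi_nS\Pi_n^\top)\le\mathbb E\|\Pi_n\|_F^2-\mathbb E\|\Pi_{n+1}\|_F^2 .$$
The right side telescopes to at most $\|I\|_F^2=d$. ∎

**Proof of Lemma 2.4.** For $p\ge0$ and $N>0$, the inequality $\ln s\le s-1$ gives
$$-p\ln p\le p\ln N+1/N-p .$$
Taking $N=K/m$ on every coordinate yields $H(a)\le\bar h$. Now let $u=u^\circ(x)$. Take $N=1$ where $u_k=1$, and $N=T$ elsewhere. As $\ln T\ge1$, this yields
$$H(a)\le K/T+\|a-u\|_1\ln T .$$
Finally, $\|a-u\|_1\le(2m/\Delta_{\min})\langle\mu(x),a-u\rangle$ holds for $a\in\mathcal A$, and hence on $\operatorname{conv}(\mathcal A)$ by convexity. ∎

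**Proof of Lemma 2.5.** Since $a_1$ maximizes $H$, for $t\ge2$ we have $H_t\le H_1\le W_{t-1}$ and so $W_t\le2W_{t-1}$. Thus
$$(\beta_t-\beta_{t-1})H_t\le\kappa\,\frac{W_t-W_{t-1}}{\sqrt{W_{t-1}}}\le3\kappa\big(\sqrt{W_t}-\sqrt{W_{t-1}}\big).$$
Summing and adding $\beta_1H_1\le\beta_1\bar h$ proves the first claim. For the second, sum $\eta_t\le\sqrt{W_{t-1}}/(\kappa t)$ using $W_{t-1}\le\min\{W_T,t\bar h\}$. ∎

**Proof of Theorem 2.1.** Exploration ensures $S\succeq(\gamma_t\lambda/K)I$. By Lemma 2.3(a) and (1),
$$|\mathbb E_tz_{t,k}(x)-\mu_{t,k}(x)|\le e^{-\gamma_t\lambda M_t/(2K)}\le t^{-2}.$$
Each $\Pi_n$ is a contraction, so $|z_{t,k}|\le(M_t+1)/2\le\beta_t$. Since $e^{-s}\le1-s+s^2$ for $s\ge-1$, it follows that
$$\beta_t(1-e^{-\eta_tz_{t,k}})\ge z_{t,k}-\eta_tz_{t,k}^2 .$$

Apply Lemma 2.2 at the context $X_0$ with $u=u^\star(X_0)$, and take expectations. The number $\beta_t$ and the map $a_t(\cdot)$ are determined before round $t$, so $H(a_t(X_0))$ may be replaced by $H_t$. Using $a_{t,k}\le2q_{t,k}$ with Lemma 2.3(b,c), and then Lemma 2.5, we obtain
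$$\bar{\mathcal R}\le2m\sum_tt^{-2}+\mathbb E\sum_t(\beta_t-\beta_{t-1})H_t+\frac{8Kd}3\,\mathbb E\sum_t\eta_t\le9y+10B. \tag{4}$$
The last step uses $4m\le2B$, $\beta_1\bar h=8B$, $Kd\ln T\le\kappa^2$ and $\kappa\,\mathbb E\sqrt{W_T}\le y$.

A round of exploration adds at most $G$ to the regret, and $\gamma_t\le4\kappa^2\eta_t/\ln T$. By Lemma 2.5,
$$\mathcal R_T\le\bar{\mathcal R}+G\,\mathbb E\sum_t\gamma_t\le9y+10B+8G\min\Big\{y,\ \frac{\kappa\sqrt{\bar hT}}{\ln T}\Big\}. \tag{5}$$

(i) Lemma 2.4 gives $y\le\kappa\sqrt{2\bar hT}$. As $\mathcal R_T\le GT$ trivially, the term $10B$ in (5) may be replaced by
$$\min\{10B,GT\}\le\sqrt{10BGT}\le\kappa\sqrt{\bar hT}\,\sqrt{10G/\ln T}.$$
This proves (i).

(ii) The corruption budget and the optimality of $u^\star$ give
$$\mathbb E\sum_t\langle\mu(X_0),a_t(X_0)-u^\circ(X_0)\rangle\le\bar{\mathcal R}+2C .$$
Sum Lemma 2.4 over $t$, add $W_0\le K$, and multiply by $\kappa^2$. Since $K\le\kappa^2\le2Q$,
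$$y^2\le2K\kappa^2+2Q(\bar{\mathcal R}+2C)\le8Q^2+2Q(\bar{\mathcal R}+2C). \tag{6}$$
Substituting (4) and solving the quadratic inequality gives $y=\mathcal O\big(Q+\sqrt{Q(B+C)}\big)$. Inserting this into (5) proves (ii). ∎

### A.2 Proofs for Section 3

**Proof of Proposition 3.1.** Write $m=2r$ and let $X_t\equiv1$. Choose disjoint blocks $I_0,I_1,I_2$ of $r$ arms each. The actions are the unit vectors, the indicator $U$ of $I_0\cup I_1$, and the indicator $V$ of $I_0\cup I_2$. The losses are deterministic: $-1$ on $I_0$, $\delta/r$ on $I_2$, and $0$ elsewhere, where $\delta\in\{0,1\}$.

The action $U$ is optimal, $V$ has gap $\delta$, and each unit vector has gap at least $r-1\ge m/4\ge1$. Hence
$$\mathcal R_T\ge\frac m4\,\mathbb E\sum_t\gamma_t=mK\,\mathbb E\sum_t\eta_t\ln t. \tag{7}$$

We first bound the entropy from below. As $d=1$, each $z_{t,k}$ is a nonnegative multiple of the loss of arm $k$. So $U$ minimizes $\langle L_t,\cdot\rangle$, where $L_t=\sum_{s<t}z_s$, and $D_t=\langle L_t,V-U\rangle$ is nonnegative and nondecreasing. Lemma 2.3(a) gives $\mathbb ED_t\le\delta t$.

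No action meets both $I_1$ and $I_2$. Thus $a_{t,k}\le1/2$ on the whole of one of these blocks, say $I_i$. Let $v\in\{U,V\}$ contain $I_i$. First-order optimality of $a_t$ in the direction of $v$ gives
$$0\le\eta_t\langle L_t,v-a_t\rangle+\sum_k(1+\ln a_{t,k})(v_k-a_{t,k})\le\eta_tD_t+m+H_t+\sum_{k\in I_i}\ln a_{t,k}.$$
Since $m+H_t\le m+K/e\le5r$, the AM–GM inequality yields
$$H_t\ge(\ln2)\sum_{k\in I_i}a_{t,k}\ge r\exp(-6-\eta_tD_t/r). \tag{8}$$

(i) Take $\delta=0$. Then $D_t=0$, and (8) gives $W_s\ge e^{-6}r(s+1)$. As $\kappa^2\le12r\ln^2T$ and $K\le\sqrt T$, (1) gives $\beta_T=\mathcal O(\sqrt T\ln T)$. By (7), $\mathcal R_T\ge mK\ln(T!)/\beta_T\ge c\,m^2\sqrt T$.

(ii) Take $\delta=1$, fix $m$, and let $T$ be large. Constants with subscript $m$ may depend on $m$. For an integer $n\in[T^{1/4},T^{1/2}]$, consider the event
$$\mathcal E_n=\Big\{\eta_n\le\frac{r\ln T}{64n},\quad D_{2n}\le8n\Big\}.$$
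On this event, (8) gives $H_t\ge e^{-6}T^{-1/8}$ for $n<t\le2n$, so $W_{2n}\ge e^{-6}T^{1/8}$. By (1),
$$\beta_T\le8K\ln T+2n\kappa/\sqrt h+e^3\kappa T^{15/16}=\mathcal O_m(T^{15/16}\ln T).$$
Therefore $\sum_t\eta_t\ln t\ge c_mT^{1/16}$ on $\mathcal E_n$, for some $c_m>0$.

Theorem 2.1(ii) gives $\mathcal R_T=\mathcal O_m(\ln^3T)$. For large $T$, (7) thus forces $\mathbb P(\mathcal E_n)\le1/4$ for every such $n$. Markov's inequality gives $\mathbb P(D_{2n}>8n)\le1/4$. Hence $\eta_n>r\ln T/(64n)$ with probability at least $1/2$, and (7) yields
$$\mathcal R_T\ge mK\sum_{T^{1/4}\le n\le T^{1/2}}\frac{r\ln T\ln n}{128n}\ge c\,m^2K\ln^3T .$$
∎

**Proof of Theorem 3.2.** Fix $t,k,x$, drop them from the notation, and put $\bar b=\mathbb E_tb$. We have $\beta^2/2\le M+1\le\beta^2$ and $0\le b\le M+1$.

For every $n\le M$, Jensen's inequality gives $\|J^{M+1}x\|^2\le\|J^nx\|^2\le\mathbb E_t\|\Pi_n^\top x\|^2$. Averaging over $n$ and using Lemma 2.3(a),
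$$|\mathbb E_tz-\mu|\le\sqrt{\bar b/(M+1)}\le\eta\sqrt{2\bar b}\le\eta(\bar b+1). \tag{9}$$

Next, $e^{-s-s^2}\le1-s+s^2$ for all real $s$. For $s\ge-1$ this follows from $e^{-s}\le1-s+s^2$, and for $s<-1$ the left side is below one. Put $s=\eta z$ and $w=2\eta^2b\in[0,2]$. Then $\eta g=s+s^2-w\ge-9/4$, so
$$e^{-\eta g}=e^{-s-s^2}+e^{-\eta g}(1-e^{-w})\le1-s+s^2+10w .$$
That is, $\beta(1-e^{-\eta g})\ge z-\eta z^2-20\eta b$. With (9), Lemma 2.3(b) and the definition of $g$, we obtain
$$\mathbb E_t\big[\beta(1-e^{-\eta g})\big]\ge\mu-\eta(22\bar b+1),\qquad \mathbb E_tg\le\mu+\eta .$$

Now apply Lemma 2.2 at $X_0$ as before, and put $y=\kappa_0\sqrt{\mathbb EW_T}$. Without exploration, $q_{t,k}=a_{t,k}$ and $\mathcal R_T=\bar{\mathcal R}$. Lemmas 2.3(c) and 2.5, with $\beta_1\bar h=\kappa_0\sqrt{W_0}\le y$, give
$$\mathcal R_T\le\mathbb E\sum_t(\beta_t-\beta_{t-1})H_t+\Big(\frac{88}3Kd+2m\Big)\mathbb E\sum_t\eta_t\le4y+64y=68y .$$

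Part (i) follows from $y\le\kappa_0\sqrt{2\bar hT}$. For part (ii), the derivation of (6) applies unchanged with $\kappa_0$ and $Q_0$ in place of $\kappa$ and $Q$. It gives $y^2\le8Q_0^2+2Q_0(68y+2C)$, and hence $y=\mathcal O(Q_0+\sqrt{Q_0C})$. ∎
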